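# The Scaling Limit of Discrete Richman-bidding Subtraction Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bidding Cumulative Subtraction (Larsson, Patel and Rai 2020), in which two players who share TB dollars bid whole dollars for the right to collect objects from a heap. With real-valued bids, Richman's theorem leads to a Gaussian law for the outcome, whereas whole-dollar bids eventually give way to alternating play. We determine the transition between the two. For arbitrary finite subtraction sets, with all integer bids allowed, we find the outcome up to an error $O(\mathrm{TB}^{3/4}\log^{1/4}\mathrm{TB})$, uniformly in the heap size and the budget partition. It is governed by one universal profile, which comes from the crystalline heat equation $2U_t=\lfloor U_{yy}\rfloor$. The proof starts from an exact correspondence: unitary games, where objects are taken one at a time, are parallel chip-firing on the integers, and the firing numbers are optimal bids. For unitary games we also locate these bids to within one dollar, away from the center and the breakpoints of the profile. We confirm the conjectured limit outcomes, and we show that they are reached at heap size $\tau\,\mathrm{TB}^2+O(\mathrm{TB}^{3/2}\log^{1/2}\mathrm{TB})$. The constant $\tau$ is an extinction time of an explicit system of differential equations, and $0.13<\tau<0.162$.

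## 1 Introduction

You have \$90, your opponent has \$10, and $x$ objects are auctioned one by one. The winner of each auction takes the object and pays the bid to the loser. How large a lead can you secure? If money is infinitely divisible, the answer is the 90th percentile of a simple random walk with $x$ steps, about $1.28\sqrt x$. If you must bid whole dollars, this cannot go on forever. Your opponent may bid zero every time, and then each extra turn costs you a dollar. Indeed, for very large $x$ your lead is 40 or 41. Somewhere in between, the game stops resembling coin tossing and starts resembling alternating play. This paper describes how that happens.

We use the ruleset *Bidding Cumulative Subtraction* (BCS) of Larsson, Patel and Rai [10]. Left (she) has $p$ dollars, Right (he) has $\mathrm{TB}-p$ dollars, and one of them holds a tie-breaking marker. In each round both submit a closed integer bid, between zero and their current budget. The higher bidder pays that bid to the opponent and moves. A tie is won by the holder of the marker, who pays the bid and also gives up the marker.

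A move collects $s$ objects from the heap, where $s$ belongs to the mover's finite nonempty subtraction set, $S_L$ or $S_R$. The game ends, without penalty, when the winner of an auction cannot move. The score is Left's total minus Right's total; Left maximizes it and Right minimizes it. The game is *unitary* if $S_L=S_R=\{1\}$. In that case $o_p(x)$ denotes the outcome at heap size $x$ when Left has $p$ dollars and the marker.

Throughout, we put $n=\mathrm{TB}+1\ge2$ and $y_+=\max(y,0)$, and $\equiv$ denotes congruence modulo 2.

### 1.1 Related Work

Lazarus et al. [11, 12] showed that real-valued Richman bidding is equivalent to random-turn play. Develin and Payne [7] introduced discrete bidding, and proved that a *fixed* finite game approaches its real-valued version as the budget grows. Later work on infinite-duration discrete bidding, such as [1, 3], fixes the budget instead. We let the length of the game and the budget grow together. Our recursion (1) is that of [7, Theorem 3.7] in another encoding. Their marker need not be used, so we prove the recursion for the present rule.

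Larsson, Patel and Rai [10] adapted the Cumulative Subtraction of Cohensius et al. [6] to bidding. They proved that unitary games have a unique equilibrium outcome, which becomes 2-periodic by heap size $O(\mathrm{TB}^2)$. They conjectured the limit outcomes, and asked whether their convergence bound is tight.

The chip-firing process that we meet is the disk game of Anderson, Lovász, Shor, Spencer, Tardos and Winograd [2]. They found its final position and showed that its duration is quadratic, using a model of balls that bounce between moving walls. As we recall their result, for $2h+1$ disks the coefficient of $h^2$ lies between $1/3$ and $\pi^2/6-1$. So once the correspondence with bidding is known, the final position and the quadratic order of magnitude are theirs, and so is the picture of walls. We use none of their results. What we add for chip-firing is the limit shape at all times, with a rate, and the resulting description of the leading constant with a power-saving error.

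The floor recursion (2) is standard for parallel sandpiles; see [5]. Our wall equations are the crystalline approximation to the heat equation studied by Girão and Kohn [8], here started from a point mass. Similar equations describe multi-agent rotor-routing on a ring [9]. Our convergence proof is a quantitative form of the monotone-scheme argument of Barles and Souganidis [4]. The idea of testing against integer-valued quadratics comes from work on the final state of the Abelian sandpile [13, 14].

### 1.2 Our Contribution

In Section 2, we show that the unitary game with total budget TB is parallel chip-firing with $\mathrm{TB}+1$ chips (Theorem 5). The limit outcomes conjectured in [10] follow (Corollary 7).

In Section 3, we construct the solution of $2U_t=\lfloor U_{yy}\rfloor$ that starts from $y_+$. It defines a profile $Y(z,t)$, which is asymptotically Gaussian as $t\to0$ and equals $z-\frac12$ from a finite time $\tau$ onward. For each $t>0$ the profile is piecewise linear in $z$, with slopes $1,\frac12,\frac13,\dots$.

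Section 4 contains our three main results.

* **Outcomes** (Theorem 12). For unitary games, uniformly in $x$ and $p$,
$$o_p(x)=n\,Y\!\left(\frac pn,\frac x{n^2}\right)+O\big(n^{3/4}\log^{1/4}n\big).$$
After an explicit rescaling, and up to a term linear in $x$, the same profile gives the outcome for all finite subtraction sets.
* **Bids** (Theorem 16). In unitary games, where the profile says that a dollar is worth $1/j$ points, one of the bids $j-1$ and $j$ is optimal. This holds away from the center and the breakpoints of the profile.
* **Convergence** (Theorem 17). Unitary games converge at heap size $\tau\,\mathrm{TB}^2+O(\mathrm{TB}^{3/2}\log^{1/2}\mathrm{TB})$.

## 2 Equilibrium properties

In this section, games are unitary. We encode Left's resources by a *state* $b\in\{0,\dots,2n-1\}$, where $b=2p+1$ if she has the marker and $b=2p$ otherwise. A player *guarantees* a result if some pure strategy achieves it against every behavior of the opponent.

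### 2.1 A Sorting Rule

**Definition 1 (Sorting Rule).** Let $v(0)=(v_0(0),\dots,v_{2n-1}(0))$ be the zero vector. To obtain $v(x+1)$ from $v(x)$, add 1 to the entries of even index, subtract 1 from those of odd index, and sort the result into non-decreasing order.

Clearly $v_b(x)\equiv x$. For $k\not\equiv x$, let $f_x(k)=\#\{b: v_b(x)<k\}$, so that $v_b(x)>k$ if and only if $b\ge f_x(k)$. Counting even and odd indices separately gives
$$f_{x+1}(k)=\left\lceil \frac{f_x(k-1)}2\right\rceil+\left\lfloor \frac{f_x(k+1)}2\right\rfloor\qquad(k\equiv x).\tag{1}$$

**Lemma 2 (Regularity).** *For all $x$:*

*(a) $v_{2n-1-b}(x)=-v_b(x)$ and $|v_b(x+1)-v_b(x)|=1$.*

*(b) If $k\equiv x$, $f_x(k-1)>0$ and $f_x(k+1)<2n$, then $f_x(k+1)-f_x(k-1)\ge2$.*

*(c) $|v_b(x)-v_{b'}(x)|\le|b-b'|+1$ and $|v_b(x)|\le n$.*

*Proof.* The symmetry in (a) is preserved because $b\mapsto 2n-1-b$ exchanges even and odd indices. Moving each entry by 1 moves each order statistic by at most 1, and by exactly 1 for parity reasons.

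Item (b) is vacuous for $x=0$. For the induction step, let $k\equiv x+1$, and let $\alpha,\beta,\gamma$ be the values of $f_x$ at $k-2,k,k+2$. We assume $\lceil\alpha/2\rceil+\lfloor\beta/2\rfloor>0$ and $\lceil\beta/2\rceil+\lfloor\gamma/2\rfloor<2n$, so that $0<\beta<2n$. Then $\beta-\alpha\ge2$, by induction if $\alpha>0$ and by the first assumption if $\alpha=0$. Similarly $\gamma-\beta\ge2$. Each of the two terms in (1) therefore grows by at least 1 from $k-1$ to $k+1$.

If $v_{b+2}\ge v_b+4$, then $k=v_b+2$ gives $b+1\le f_x(k-1)\le f_x(k+1)\le b+2$, which contradicts (b). Hence $v_{b+2}\le v_b+2$. Together with (a), this gives (c). ∎

**Theorem 3 (Equilibrium for Unitary Games).** *At heap size $x$ and state $b$, both players can guarantee $v_b(x)$. In particular, $o_p(x)=v_{2p+1}(x)$. If $k\equiv x$ and $b\ge f_{x+1}(k)$, then at heap size $x+1$ Left guarantees a score above $k$ by opening with the bid*
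$$g_x(k):=\lfloor f_{x+1}(k)/2\rfloor-\lceil f_x(k-1)/2\rceil .$$

*Proof.* By the symmetry in Lemma 2(a), it suffices to prove Left's guarantee. We use induction on $x$; the empty heap is trivial. Put $\alpha=f_x(k-1)$, $\beta=f_x(k+1)$, $\theta=f_{x+1}(k)$ and $\ell=g_x(k)$. Left needs a state of at least $\alpha$ if she wins the auction, and of at least $\beta$ if she loses it.

By Lemma 2(b), either $\alpha<\beta$ or $\alpha=\beta\in\{0,2n\}$. Hence $\lceil\alpha/2\rceil\le\lfloor\beta/2\rfloor$, and so $0\le\ell\le\lfloor\theta/2\rfloor\le p$. The bid is legal.

If Left wins, her new state is at least $2(p-\ell)\ge2\lceil\alpha/2\rceil\ge\alpha$. If she loses while holding the marker, she receives at least $\ell+1$ dollars. If she loses without it, she receives at least $\ell+1$ dollars, or else $\ell$ dollars and the marker. In every case her new state is at least
$$2\lceil b/2\rceil+2\ell+1\ \ge\ 2\theta-2\lceil\alpha/2\rceil+1\ =\ 2\lfloor\beta/2\rfloor+1\ \ge\ \beta .$$
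Taking $k=v_b(x+1)-1$ completes the induction. ∎

**Example 4.** Let $\mathrm{TB}=5$. Then $v(1)$ has six entries $-1$ and six entries $1$, and
$$v(2)=(-2,-2,-2,0,0,0,0,0,0,2,2,2).$$
With one dollar and the marker, Left is in state 3. She draws the game on two objects, and her opening bid is $g_1(-1)=1$. This agrees with [10, Example 11].

### 2.2 Bids are Firings

Place $n$ chips at the origin of $\mathbb Z$. A *firing* of a site sends one chip to each neighbor. In each round, simultaneously, every site with $\eta$ chips fires $\lfloor\eta/2\rfloor$ times. By induction, only sites $k\equiv x$ fire in round $x+1$.

Let $F_x(k)$ be $nk_+$ plus the number of firings at $k$ in the first $x$ rounds. The number of chips at $k$ is then $F_x(k-1)-2F_x(k)+F_x(k+1)$, and so
$$F_0(k)=nk_+,\qquad F_{x+1}(k)=\left\lfloor\frac{F_x(k-1)+F_x(k+1)}2\right\rfloor.\tag{2}$$
This recursion is monotone, and it commutes with adding an integer. It restricts to the lattice $\Lambda=\{(k,x):x\ge0,\ k\equiv x\}$.

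**Theorem 5 (Bids are Firings).** *For $(k,x)\in\Lambda$,*
$$2F_x(k)=\sum_b\big(k-v_b(x)\big)_+ ,$$
*and the bid $g_x(k)$ equals $F_{x+2}(k)-F_x(k)$, the number of firings at $k$ in round $x+1$.*

*Proof.* Let $\tilde F_x(k)=\frac12\sum_b(k-v_b(x))_+$ on $\Lambda$. Then $\tilde F_0=F_0$, and $\tilde F_x(k+1)-\tilde F_x(k-1)=f_x(k)$ for $k\not\equiv x$. Summing (1) over the arguments $k-1,k-3,\dots$ gives, for $k\not\equiv x$,
$$\tilde F_{x+1}(k)=\tilde F_x(k-1)+\lfloor f_x(k)/2\rfloor=\tilde F_x(k+1)-\lceil f_x(k)/2\rceil .$$
This is (2), so $\tilde F=F$ on $\Lambda$. For $k\equiv x$, apply the first equality to $F_{x+2}(k)$ and the second to $F_{x+1}(k-1)$. We get $F_{x+2}(k)=F_x(k)+g_x(k)$. ∎

### 2.3 The Limit Outcomes

For $0\le p\le\mathrm{TB}$, let $c_p$ be $p-\mathrm{TB}/2$, rounded away from zero if it is not an integer. Put $F_\infty(k)=\sum_p(k-c_p)_+$.

**Lemma 6 (Finishing Time).** *We have $nk_+\le F_x(k)\le F_\infty(k)$, with equalities for $|k|\ge n/2$. If $F_\infty-F_x\le G$ on row $x$ of $\Lambda$, then $F_{x'}=F_\infty$ on every row $x'\ge x+2G+n/2+2$.*

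*Proof.* The $c_p$ are distinct, sum to zero, and lie in $[-n/2,n/2]$. Hence $F_\infty$ is a fixed point of (2), and $F_\infty\ge F_0$ with equality for $|k|\ge n/2$. The first claim follows by monotonicity.

Let $D_t=F_\infty-F_t$. Every $k$ with $0<|k|<n/2$ is one of the $c_p$, so at such sites
$$D_{t+1}(k)=\big\lfloor\tfrac12(D_t(k-1)+D_t(k+1))\big\rfloor .$$
At $k=0$, $D_{t+1}$ is at most the corresponding ceiling.

Let $h$ be the least even integer with $h\ge x+2G+n/2$. We claim that $D_t(k)\le\frac12(h-t-|k|)_+$ on $\Lambda$ for all $t\ge x$. This holds for $t=x$. For the induction step, put $i=\frac12(h-t-1-|k|)\in\mathbb Z$. The bounds at the two neighbors of $k$ are $i_+$ and $(i+1)_+$ if $k\ne0$, and both are $i_+$ if $k=0$. In either case $D_{t+1}(k)\le i_+$. Thus $D_t=0$ for $t\ge h$. ∎

Let $\xi(\mathrm{TB})$ be the least $x$ such that $o_p(x)=o_p(x+2)$ for all $p$. This is the heap size at which the game converges.

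**Corollary 7 (Limit Outcomes).** *For $x\ge\xi(\mathrm{TB})$, the outcome $o_p(x)$ equals $c_p$ if $c_p\equiv x$, and $c_p+1$ otherwise. Moreover, $\xi(\mathrm{TB})$ is the number of rounds that chip-firing lasts.*

*Proof.* By Lemma 2(a), the outcomes determine $v(x)$, which determines all later vectors. So, by Theorem 5 and Lemma 6, $\xi$ is the first row of $\Lambda$ on which $F_x=F_\infty$.

If $k\not\equiv c$, then $2(k-c)_+=(k-c+1)_++(k-c-1)_+$. Hence, for $x\ge\xi$, the pair $(v_{2p},v_{2p+1})$ is $(c_p,c_p)$ if $c_p\equiv x$, and $(c_p-1,c_p+1)$ otherwise. These pairs are already in sorted order.

Finally, if the last firing occurs in round $r$, then $F_r=F_\infty$. That firing is at a site $k\equiv r-1$, where $F_{r-1}(k)<F_\infty(k)$. Thus $\xi=r$. ∎

These are the limit tables of [10, Figures 1 and 2], which are conjectured there to be generic (Conjecture 29). For odd TB we follow the figures, since the printed formula does not distinguish the two parities of $x$.

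## 3 The Crystalline Flow

Without the floor, (2) is the heat equation of random-turn play. With the floor, the chip density will take only integer values in the limit, and it will jump at finitely many moving walls.

**Definition 8 (Wall System).** A *wall system* is a sequence of continuous functions $a_1(t)\ge a_2(t)\ge\dots\ge0$, for $t>0$, with $\sum_ja_j=\frac12$ and the following properties. The number $m(t)$ of positive walls is finite and non-increasing, and the positive walls are distinct. Whenever $m$ does not jump,
$$2a_j'=r_j-r_{j-1},\qquad\text{where } r_j=\begin{cases}1/(a_j-a_{j+1})&\text{if }1\le j<m(t),\\0&\text{otherwise.}\end{cases}\tag{3}$$

With a wall system we associate the functions
$$\rho(y,t)=\#\{j:a_j(t)>|y|\},\qquad U(y,t)=\int(y-z)_+\,\rho(z,t)\,dz,\qquad Q(t)=\sum_ja_j(t)^2,$$
$$w(y,t)=\sum_{1\le j<m(t)}r_j\big[(a_j-|y|)_+-(a_{j+1}-|y|)_+\big].$$
Thus $\rho=U_{yy}$ is a probability density, and $U(0,t)=Q(t)/2$. The function $w$ is even, non-increasing in $|y|$, and Lipschitz in $y$ with constant $\max_jr_j$. It equals $j-1$ at $|y|=a_j$ for $j\le m$, and it satisfies $\rho-1\le w\le\rho$.

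**Lemma 9 (Flow Identities).** *In a wall system, whenever $m$ does not jump,*
$$2U_t=w,\qquad Q'=m-1,\qquad \Big(\sum_ja_j^3\Big)'\le\frac32 .$$
*For two wall systems, $\int(U_y-\tilde U_y)^2\,dy$ is non-increasing in $t$.*

*Proof.* The derivative of $\int_{-a}^a(y-z)_+\,dz$ with respect to $a$ is $y+|y|+(a-|y|)_+$. Since $\sum a_j'=0$, we get $2U_t=\sum_j(r_j-r_{j-1})(a_j-|y|)_+$, and this is $w$ by summation by parts. At $y=0$ we obtain $Q'=m-1$. Likewise
$$\Big(\sum_j a_j^3\Big)'=\frac32\sum_{j<m}(a_j+a_{j+1})\le\frac32.$$

Integration by parts gives
$$\frac d{dt}\int(U_y-\tilde U_y)^2\,dy=-\int(\rho-\tilde\rho)(w-\tilde w)\,dy .$$
The densities are integers, so $\rho>\tilde\rho$ implies $w\ge\rho-1\ge\tilde\rho\ge\tilde w$, and symmetrically. Hence the right side is at most zero. ∎

So $U_{yy}$ is an integer and $2U_t\in[U_{yy}-1,U_{yy}]$. This is what we mean by the equation $2U_t=\lfloor U_{yy}\rfloor$: the jumps in the graph of the floor function are filled in.

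**Theorem 10 (Crystalline Flow).** *There is a unique wall system with $a_1(t)\to0$ as $t\to0$. It satisfies*
$$r_j(t)\le1/t,\qquad m(t)\le1+\frac1{4t},\qquad Q(t)\le\sqrt t,$$
*and the sequence $(r_0,\dots,r_{m})$ is concave. There is a time $\tau\in(0,\frac14]$ such that $m(t)=1$ exactly when $t\ge\tau$.*

*Proof.* For two such systems, the integral in Lemma 9 tends to zero as $t\to0$. This proves uniqueness.

For existence, start (3) at time zero with $J\ge2$ walls $a_j=(J+1-j)/(J(J+1))$. While there are $m\ge2$ walls, put $\kappa_j=2r_j-r_{j-1}-r_{j+1}$ for $1\le j<m$. Then $(a_j-a_{j+1})'=\kappa_j/2$, and
$$\kappa_j'=-r_j^2\kappa_j+\tfrac12\big(r_{j-1}^2\kappa_{j-1}+r_{j+1}^2\kappa_{j+1}\big),$$
where terms of index $0$ or $m$ are absent. The off-diagonal coefficients are non-negative, so the initial inequalities $\kappa_j\ge0$ persist. Hence the gaps do not shrink.

The innermost wall has velocity $-r_{m-1}/2\le-1$, so it reaches zero. At that moment $r_{m-1}$ is reset to zero, which preserves the remaining inequalities $\kappa_j\ge0$. Continuing in this way, we obtain a wall system in which every $r_j$ is non-increasing in time.

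Since $(a_1+\dots+a_j)'=r_j/2$ and this sum is at most $\frac12$, we have $tr_j(t)\le1$. Since $Q'=m-1$ is non-increasing, we have $(m(t)-1)t\le Q(t)\le\frac14$. So for $t\ge t_0>0$ the number of walls and their speeds are bounded independently of $J$, and consecutive positive walls are at least $t_0$ apart. By Arzelà–Ascoli, a subsequence converges locally uniformly on $(0,\infty)$ as $J\to\infty$.

Suppose that the limit of wall $j$ is zero at time $t$. For large $J$, wall $j$ is then smaller than $t$, so it is either zero or innermost. Hence it vanishes by time $t+o(1)$. It follows that $m$ is non-increasing in the limit, and that near any time at which it does not jump, the approximations eventually have the same number of walls. Thus (3), the bounds and the concavity pass to the limit.

By Lemma 9, the limit satisfies $\sum a_j^3\le3t/2$. This gives $a_1(t)\to0$, and also $Q^2\le\sum a_j\sum a_j^3\le t$. Finally, let $\tau$ be the first zero of $a_2$. ∎

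From now on, $U,\rho,w,Q$ and $\tau$ refer to this system, and $U(y,0)=y_+$. For $z\in[0,1]$ and $t>0$, the *profile* $Y(z,t)$ is the unique $y\in[-a_1(t),a_1(t)]$ with $U_y(y,t)=z$. We put $Y(z,0)=0$. The profile has slope $1/j$ where $\rho=j$, so it is 1-Lipschitz in $z$.

**Proposition 11 (The Two Ends of the Flow).**

*(a) For $t\ge\tau$, $Y(z,t)=z-\frac12$. For $0<z<1$, $Y(z,t)/\sqrt t$ tends to the standard normal $z$-quantile as $t\to0$.*

*(b) $0.13<\tau\le(\pi^2/6-1)/4<0.162$. If $\tau^{(J)}$ is the time at which $a_2$ vanishes in the $J$-wall system above, then $|\tau-\tau^{(J)}|\le J^{-1/2}$.*

*Proof.* (a) For $t\ge\tau$ the density is uniform on $[-\frac12,\frac12]$. Since $-1\le2U_t-U_{yy}\le0$, Duhamel's formula gives $|U(y,t)-\mathbb E(y+\sqrt tZ)_+|\le t/2$, where $Z$ is standard normal. So the convex functions $U(\sqrt t\,y,t)/\sqrt t$ converge to $\mathbb E(y+Z)_+$. Their derivatives and quantiles converge as well.

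(b) Let $Q_m$ be the value of $Q$ when wall $m+1$ vanishes, so that $Q_1=\frac14$. The period with $m\ge2$ walls lasts $(Q_{m-1}-Q_m)/(m-1)$. Summation by parts gives
$$\tau=\frac14-\sum_{m\ge2}\frac{Q_m}{m(m-1)} .$$
By Cauchy–Schwarz, $Q_m\ge1/(4m)$, and this gives the upper bound. (Up to normalization, it is the upper constant of [2].)

Just before wall $m+1$ vanishes, concavity shows that $r_j/j$ is non-increasing for $1\le j\le m$. So, when it vanishes, the numbers $\mu_j=j(a_j-a_{j+1})$ are non-decreasing and sum to $\frac12$. Applying Chebyshev's sum inequality in each index,
$$Q_m=\sum_{i,j\le m}\frac{\mu_i\mu_j}{\max(i,j)}\le\frac1{4m^2}\sum_{i,j\le m}\frac1{\max(i,j)}=\frac{2m-H_m}{4m^2},$$
where $H_m$ is the harmonic number. Therefore
$$\tau\ge\frac14-\frac{2-\pi^2/6}2+\frac14\sum_{m=2}^4\frac{H_m}{m^3(m-1)}>0.13 .$$

Now let $\tilde U$ belong to the $J$-wall system. Lemma 9 gives $\int(U_y-\tilde U_y)^2\le1/(2J)$ at all times. Hence $|Q-\tilde Q|\le2\int_{-1/2}^0|U_y-\tilde U_y|\le J^{-1/2}$. Both $Q$ and $\tilde Q$ increase at rate at least 1 until they reach $\frac14$, which proves the last claim. ∎

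## 4 Bidding Cumulative Subtraction

Put
$$E=n^{3/2}\sqrt{\log n},\qquad U_n(k,x)=n^2\,U(k/n,\,x/n^2).$$
Our goal is the following result.

**Theorem 12 (Scaling Limit of BCS).** *Let $M_L=\max S_L$, $M_R=\max S_R$ and $\sigma=(M_L+M_R)/2$. For every $\mathrm{TB}\ge1$, every heap size $x$, every Left budget $p$ and either holder of the marker, both players can guarantee the score*
$$\frac{M_L-M_R}{M_L+M_R}\,x+\frac{M_LM_R}{\sigma}\;n\,Y\!\left(\frac pn,\frac x{\sigma n^2}\right)$$
*up to an error $Cn^{3/4}\log^{1/4}n$, where $C$ depends only on $M_L$ and $M_R$.*

We deduce it in Section 4.2 from the corresponding statement for chip-firing.

**Theorem 13 (Scaling Limit of Chip-firing).** *There is an absolute constant $C_0$ such that $|F_x(k)-U_n(k,x)|\le C_0E$ for all $(k,x)\in\Lambda$.*

### 4.1 Comparison with the Flow

Since $0\le w\le Q'$, and $Q$ is concave with $Q(t)\le\sqrt t$, we have
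$$0\le U_n(k,x+s)-U_n(k,x)\le n\sqrt s/2\qquad(x,s\ge0).\tag{4}$$
The next lemma traps $U_n$ locally between two quadratics of integer curvature.

**Lemma 14 (Local Estimate).** *Let $x_0\ge n\ge4$, $R\ge1$, $T=\lceil x_0/n\rceil$ and $k_0\in\mathbb Z$. There are integers $j^+,j^-$ and a real $\lambda$ such that, for $|z|\le R$ and $0\le s\le T$,*
$$\frac{j^-z^2}2-\frac{j^-s}2-\frac{4Rns}{x_0}\ \le\ U_n(k_0+z,x_0-s)-U_n(k_0,x_0)-\lambda z\ \le\ \frac{j^+z^2}2-\frac{(j^+-1)s}2+\frac{4Rns}{x_0}.$$

*Proof.* We view $\rho$, $w$ and the walls in the variables $(k,x)$, so that $\partial_k^2U_n=\rho$ and $2\partial_xU_n=w$. We have $T\le2x_0/n\le x_0/2$. During the time interval $[x_0-T,x_0]$, Theorem 10 shows that $w$ is Lipschitz in $k$ with constant $L=2n/x_0$. It also shows that the walls have speed at most $n/x_0$, so each moves by at most 2.

Let $j^+$ and $j^-$ be the maximum and the minimum of $\rho$ on $[k_0-R,k_0+R]$ at time $x_0$, and let $\lambda=\partial_kU_n(k_0,x_0)$. We claim that, throughout the box $|z|\le R$, $0\le s\le T$,
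$$j^+-1-L(2R+2)\le w\le j^-+L(2R+2).$$

The lower bound is trivial if $j^+=0$. Otherwise wall $j^+$ is positive and exceeds $|k_0|-R$ at time $x_0$. During the whole interval it is therefore positive and exceeds $|k_0|-R-2$. At this wall and inside it, $w\ge j^+-1$, so the Lipschitz bound gives the claim.

Similarly, wall $j^-+1$ is at most $|k_0|+R+2$ during the interval. So $w\le\rho\le j^-$ at the point $|k_0|+R+2$, and the upper bound follows.

Now apply Taylor's formula in $k$ at time $x_0$, integrate $w/2$ backward in time, and use $L(2R+2)/2\le4Rn/x_0$. ∎

The key fact is that both quadratics are exact solutions of (2), after a small change of slope.

**Lemma 15 (Exact Solutions).** *For integers $j$ and $\gamma$, the functions*
$$P^-(z,s)=\frac{j(z^2-s)}2+\gamma z,\qquad P^+(z,s)=P^-(z,s)+\frac{z+s}2$$
*take integer values at integer points with $z\equiv s$. There they satisfy*
$$P(z,s)=\big\lfloor\tfrac12(P(z-1,s+1)+P(z+1,s+1))\big\rfloor.$$

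*Proof.* Both $z^2-s$ and $z+s$ are even. The average is $P^-(z,s)$ in the first case and $P^+(z,s)+\frac12$ in the second. ∎

*Proof of Theorem 13.* Both $F_x(k)$ and $U_n(k,x)$ lie between $nk_+$ and $nk_++n^2$, so we may assume that $n$ is large. We first dispose of three easy ranges.

* If $|k|\ge n/2$, both functions equal $nk_+$.
* If $x\le n$, both lie between $nk_+$ and $nk_++n^{3/2}/2$. For $U_n$ this is (4). For $F$, dropping the floor in (2) gives $F_x(k)\le n\,\mathbb E(k+X)_+\le nk_++n\sqrt x/2$, where $X$ is a simple random walk after $x$ steps.
* If $x\ge n^2$, then $F_x=F_\infty$ by Lemma 6, because $F_\infty-F_0\le n^2/8+n/4$. Also, since each $c_p$ is within 1 of every point of $[p-n/2,\,p+1-n/2]$,
$$U_n(k,x)=\int_{-n/2}^{n/2}(k-z)_+\,dz\quad\text{is within $n$ of }F_\infty(k)\qquad(x\ge\tau n^2).\tag{5}$$

Let $R=\lceil\sqrt{n/\log n}\,\rceil$. On the finite set $\Omega=\{(k,x)\in\Lambda:|k|\le2n,\ n/2\le x\le n^2\}$, consider the two functions
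$$\Psi^\pm(k,x)=\pm\big(F_x(k)-U_n(k,x)\big)+\frac{k^2}R-5Rn\log x .$$
We claim that neither attains its maximum at a point $(k_0,x_0)$ with $|k_0|<n$ and $x_0>n$.

Suppose that $\Psi^+$ does. The lattice points of the box in Lemma 14 lie in $\Omega$. At these points put $D(z,s)=F_{x_0-s}(k_0+z)-F_{x_0}(k_0)$. Maximality, Lemma 14 and the inequality $\log x_0-\log(x_0-s)\ge s/x_0$ give
$$D(z,s)\le\Big(\lambda-\frac{2k_0}R\Big)z+\frac{j^+z^2}2-\frac{(j^+-1)s}2-\frac{z^2}R-\frac{Rns}{x_0}.$$
Take $P^+$ with $j=j^+$, and with $\gamma+\frac12$ within $\frac12$ of $\lambda-2k_0/R$. Then
$$D(z,s)-P^+(z,s)\le\frac{|z|}2-\frac{z^2}R-\frac{Rns}{x_0}.\tag{6}$$
If $|z|=R$, the right side is at most $-R/2$. If $s=T$, it is at most $R/16-R$. The left side is an integer, so $D\le P^+-1$ on these three sides of the box.

Both $D$ and $P^+-1$ satisfy the monotone recursion of Lemma 15. By downward induction on $s$, we get $D\le P^+-1$ in the whole box. At $(0,0)$ this says $0\le-1$, a contradiction.

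If instead $\Psi^-$ has such a maximum, take $P^-$ with $j=j^-$ and with $\gamma$ within $\frac12$ of $\lambda+2k_0/R$. The lower bound of Lemma 14 shows that $P^--D$ is at most the right side of (6). Then $D\ge P^-+1$ in the whole box, again a contradiction.

So each maximum is attained in one of the first two easy ranges. Throughout $\Omega$ we conclude that
$$|F_x(k)-U_n(k,x)|\le n^{3/2}+\frac{4n^2}R+5Rn\log(2n)=O(E).$$
Every point of $\Lambda$ outside $\Omega$ is in an easy range. ∎

### 4.2 Outcomes

*Proof of Theorem 12.* Let $b\in\{2p,2p+1\}$ be the initial state, and put $x'=x/\sigma$. Implied constants may depend on $M_L$ and $M_R$.

**Step 1: unitary games.** We show that if $h$ is a heap size with $h=x'+O(n)$, then
$$v_b(h)=nY(p/n,\,x'/n^2)+O(\sqrt E).\tag{7}$$
By Theorem 13 and (4), $F_h(k)=U_n(k,x')+O(E)$ for all $k\equiv h$.

Put $y(u)=nY(u/2n,\,x'/n^2)$ for $0\le u\le2n$. Then $2U_n(k,x')=\int_0^{2n}(k-y(u))_+\,du$. Both $y$ and $v(h)$ are non-decreasing. So, by Theorem 5, for every integer $0\le B\le2n$,
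$$\sum_{i<B}v_i(h)=\max_{k\equiv h}\big(Bk-2F_h(k)\big),\qquad\int_0^By(u)\,du=\max_{k\in\mathbb R}\big(Bk-2U_n(k,x')\big).$$
Restricting the second maximum to $k\equiv h$ changes it by at most $2n$. Hence the sum and the integral differ by $O(E)$.

Take a block of $K=\lceil\sqrt E\,\rceil\le2n$ consecutive indices that contains $b$. The means of $v(h)$ and of $y$ over this block differ by $O(E/K)$. Each of them varies by $O(K)$ on the block, by Lemma 2(c) and because $Y$ is 1-Lipschitz. This proves (7).

**Step 2: general subtraction sets.** Put
$$i(h)=\frac{h+v_b(h)}2,\qquad j(h)=\frac{h-v_b(h)}2,\qquad \varphi(h)=i(h)M_L+j(h)M_R .$$
By Theorem 3, in $h$ successive auctions Left can guarantee $i(h)$ wins, and Right can guarantee $j(h)$ wins. We have $\varphi(0)=0$, and by Lemma 2(a), $\varphi$ increases by $M_L$ or $M_R$ at each step. Choose the largest $h$ with $\varphi(h)\le x$, and abbreviate $i=i(h)$, $j=j(h)$ and $\varphi=\varphi(h)$. Then $x-\varphi<\max(M_L,M_R)$.

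Let Left bid as in the unitary game on $h$ objects, and take $M_L$ objects at each of her first $i$ wins. Until she has done so, Right wins at most $j$ auctions. Since $iM_L+jM_R\le x$, the winner of each of these auctions can make their largest move, and the game does not end early. So Left guarantees the score $2iM_L-x$. In the same way, Right guarantees $x-2jM_R$.

Both guarantees are within $x-\varphi$ of
$$iM_L-jM_R=\frac{M_L-M_R}{M_L+M_R}\,\varphi+\frac{M_LM_R}\sigma\,v_b(h).$$
Finally, $\varphi=\sigma h+\frac12(M_L-M_R)v_b(h)$ and $|v_b(h)|\le n$. Hence $h=x'+O(n)$, and (7) completes the proof. ∎

### 4.3 Optimal Bids

We return to unitary games. Recall that at heap size $x+1$, the bid $g_x(k)$ secures a score above $k$ whenever this is possible. These bids turn out to be determined to within one dollar, although the error in Theorem 13 is large.

**Theorem 16 (Optimal Bids).** *There is an absolute constant $C$ such that the following holds, with $\delta=Cn^{3/4}\log^{1/4}n$. Let $(k,x)\in\Lambda$, with $x\ge1$ and $|k|\ge\delta$. If $\rho(y/n,x/n^2)=j$ for all $|y-k|\le\delta$, then*
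$$g_x(k)\in\{j-1,\ j\}.$$
*Moreover, for any $(k,x)\in\Lambda$ and $H\ge1$, the mean of $g_x(k),g_{x+2}(k),\dots,g_{x+2H-2}(k)$ is within $O(E/H)$ of the mean of $w(k/n,t/n^2)$ over $x\le t\le x+2H$.*

For $x\ge\varepsilon n^2$ there are at most $1+1/(4\varepsilon)$ walls, so the first statement covers all but $O_\varepsilon(\delta)$ targets $k$.

*Proof.* By Theorem 5 and (2), $g_{x+1}(k)$ is the floor or the ceiling of the average of $g_x(k-1)$ and $g_x(k+1)$. In particular it lies between them. Also, $g_x$ is even in $k$, and $g_0$ is supported at the origin. By induction, $g_x$ is non-increasing in $|k|$: for $k\ge0$ with $k\equiv x+1$, we have $g_{x+1}(k)\ge g_x(k+1)\ge g_{x+1}(k+2)$.

With $\alpha=f_x(k-1)$ and $\beta=f_x(k+1)$, equation (1) gives $g_x(k)=\big\lfloor\frac12(\lfloor\beta/2\rfloor-\lceil\alpha/2\rceil)\big\rfloor$. Therefore
$$4g_x(k)\le\beta-\alpha=F_x(k+2)-2F_x(k)+F_x(k-2)\le4g_x(k)+4 .$$

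Let $d$ be the least positive even integer with $d^2>4C_0E$, and choose $C$ so that $\delta\ge2d$. By symmetry, assume $k>0$. A second difference with step $d$ is a positive combination of those with step 2 in between, of total weight $d^2/4$. By the monotonicity of $g_x$,
$$F_x(k)-2F_x(k-d)+F_x(k-2d)\ge g_x(k)\,d^2,$$
$$F_x(k+2d)-2F_x(k+d)+F_x(k)\le(g_x(k)+1)\,d^2 .$$
For $U_n$, both second differences equal $jd^2$. By Theorem 13, those of $F_x$ differ from this by less than $d^2$. Hence $g_x(k)<j+1$ and $g_x(k)+1>j-1$.

For the last statement, the bids sum to $F_{x+2H}(k)-F_x(k)$. Apply Theorem 13 and $2U_t=w$. ∎

### 4.4 The Quadratic Bound is Tight

**Theorem 17 (Sharp Convergence Bound).** *Unitary games converge at heap size*
$$\xi(\mathrm{TB})=\tau\,\mathrm{TB}^2+O\big(\mathrm{TB}^{3/2}\sqrt{\log\mathrm{TB}}\big)\qquad(\mathrm{TB}\ge2).$$
*Equivalently, parallel chip-firing from $n$ chips at the origin lasts $\tau n^2+O(n^{3/2}\sqrt{\log n})$ rounds.*

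*Proof.* At $x=\lceil\tau n^2\rceil$, Theorem 13 and (5) give $F_\infty-F_x=O(E)$ on row $x$. By Lemma 6, $\xi\le\tau n^2+O(E)$.

Conversely, take $k\in\{0,1\}$ with $k\equiv\xi$. By (5), $F_\xi(k)=F_\infty(k)\ge n^2/8-n$. Since $Q'\ge1$ before time $\tau$, and $Q=\frac14$ afterward, Theorem 13 gives
$$F_\xi(k)\le\frac{n^2}2\,Q(\xi/n^2)+O(E)\le\frac{n^2}8-\frac{(\tau n^2-\xi)_+}2+O(E).$$
Hence $\xi\ge\tau n^2-O(E)$. The second statement follows from Corollary 7. ∎

## 5 Discussion

On the scale of the total budget, the marginal value of money is quantized. In the unitary game, a dollar is worth $1/j$ points for an integer $j$. The largest $j$ that occurs drops by one each time a wall vanishes. After the last drop, at heap size about $\tau\,\mathrm{TB}^2$, a dollar buys one point, and the players may as well alternate.

We have no closed form for $\tau$, although Proposition 11 allows it to be computed to any precision. A rough hand calculation, which we have not made rigorous, suggests $\tau\approx0.149$. For comparison, $\xi(\mathrm{TB})=3,7,11,17$ for $\mathrm{TB}=4,6,8,10$. We do not expect our error terms to be optimal. Is $\xi(\mathrm{TB})=\tau\,\mathrm{TB}^2+O(\mathrm{TB})$?

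Theorem 12 covers all finite subtraction sets, whereas Theorems 16 and 17 concern unitary games only. All our results assume that every integer bid is allowed. It would be interesting to find the equation that replaces $2U_t=\lfloor U_{yy}\rfloor$ for the restricted bidding sets proposed in [10].
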